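# The set covering problem on matrices with a forbidden submatrix: Quasi-polynomial vs. NP-hard cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted set covering problem is polynomial on circular matrices and on edge covering matrices, and both classes exclude the edge-node matrix of the claw as a submatrix. We ask which excluded submatrices make the problem tractable, and answer this question for every fixed $0,1$ matrix $F$ without dominating rows. Suppose that $F$ is a submatrix of the edge-node matrix of a disjoint union of subdivided claws, each having a leg of length one. Then the problem can be solved exactly in quasi-polynomial time on all matrices excluding $F$. For every other $F$ without dominating rows it is NP-hard, even with unit costs. In particular, there is a forbidden submatrix under which set packing is quasi-polynomial and set covering is NP-hard.

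**Keywords:** set covering · forbidden submatrix · circular matrix · subdivided claw

## 1 Introduction

Given a $0,1$ matrix $A$ with $n$ columns and a vector $c\in\mathbb Z^n_+$, the weighted *set packing problem* and *set covering problem* are

$$\begin{array}{ll}(\text{SPP}) & \max\{c^Tx: Ax\le \mathbf 1,\ x\in\{0,1\}^n\},\\ (\text{SCP}) & \min\{c^Tx: Ax\ge \mathbf 1,\ x\in\mathbb Z_+^n\}.\end{array}$$

The convex hull of the feasible solutions of SCP is the *set covering polyhedron* $Q^*(A)$. Both problems are NP-hard, so a basic task is to identify the matrices on which they can be solved efficiently.

For packing, this task is well advanced, because SPP is a stable set problem. Minty [14] extended Edmonds' matching algorithm [8] to claw-free graphs. Alekseev [1] observed that excluding an induced subgraph leaves the problem NP-hard unless each of its components is a path or a subdivided claw. Gartland, Lokshtanov, Masařík, Pilipczuk, Pilipczuk and Rzążewski [12] gave a quasi-polynomial algorithm for all remaining cases.

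For covering, tractable classes have been found one at a time. Examples are edge covering matrices, balanced matrices [3] and circular matrices [2]. Bianchi, Nasini, Tolomei and Torres [4, 5] showed that the polyhedral theory of packing on circular matrices [9] has a close covering counterpart. On the packing side, circular matrices and matchings are the first cases of the theory of claw-free graphs. This suggests asking how far the analogy extends.

Circular matrices and edge covering matrices both exclude the submatrix

$$\begin{pmatrix}1&1&0&0\\1&0&1&0\\1&0&0&1\end{pmatrix},$$

which is the edge-node matrix of the claw. In this paper we classify SCP on the matrices excluding a fixed submatrix $F$, for every $F$ without dominating rows. If $F$ is a submatrix of the edge-node matrix of a disjoint union of subdivided claws, *each with a leg consisting of a single edge*, then SCP is solvable in quasi-polynomial time. Otherwise it is NP-hard (Theorem 7). Thus two legs of the claw may be subdivided arbitrarily, as in packing, but subdividing all three makes covering hard.

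A forbidden submatrix distinguishes rows from columns. The bipartite incidence graphs of our tractable instances may therefore contain arbitrarily long induced subdivided claws centered at rows, as happens in edge covering.

We use a decomposition theorem from [12]. Its consequences for packing do not transfer directly, because the graph on which SPP is defined does not determine the covers. Our main work is to show how the rows are placed within the decomposition, and to turn separators of that graph into separators of the matrix.

The paper is organized as follows. Section 2 contains notation and preliminary results, and Section 3 treats the hard cases. In Section 4 we reduce highly connected instances to a matching problem. Section 5 develops the branching rules, and Section 6 presents the algorithm and the classification. Two graph-theoretic lemmas are proved in the Appendix.

## 2 Preliminaries

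Let $A$ be a $0,1$ matrix with column set $V$. We identify a row with the set of columns in which it has a 1. A row is *dominating* if it contains another row. A *cover* is a subset of $V$ meeting every row, and $\tau(A)$ is the minimum cost of a cover, with $\tau(A)=+\infty$ if some row is empty. A *submatrix* is obtained by selecting rows and columns in any order, and it inherits the costs. We call $A$ *$F$-free* if $F$ is not a submatrix of $A$.

For a graph $T$, the matrix $M(T)$ has the nodes of $T$ as columns and its edges as rows. We write $kT$ for $k$ disjoint copies of $T$. The *subdivided claw* $S_{i,j,l}$ consists of three paths, called *legs*, with $i$, $j$ and $l$ edges and one common end. We put $T_t:=S_{1,t,t}$. The rows of $M(T_t)$ are pairwise different, and so are its columns. Hence, to exhibit this submatrix it suffices to check incidences.

The *conflict graph* $G=G(A)$ has node set $V$, and two columns are adjacent if some row contains both. Closed neighborhoods in $G$ are denoted by $N[\cdot]$. Since rows are cliques of $G$, an induced forest $T$ of $G$ yields a submatrix $M(T)$ by choosing one row for each edge. In particular, if $A$ is $M(T_t)$-free, then $G$ has no induced $T_t$ or $S_{t,t,t}$.

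**Lemma 1.** *Let $A$ be $M(T_t)$-free and let $v_{-t},\dots,v_t$ be an induced path of $G$. Let $K^-\supseteq\{v_{-1},v_0\}$ and $K^+\supseteq\{v_0,v_1\}$ be rows, and let $R$ be a row containing $v_0$ but neither $v_{-1}$ nor $v_1$. If $p\in R$ has no neighbor $v_i$ with $|i|\ge2$, then $p\in K^-\cup K^+$.*

*Proof.* Otherwise, choose a row for each remaining edge of the path. None of these rows contains $p$, and $R$ meets the path only in $v_0$. Together with $K^-$, $K^+$ and $R$, they give a submatrix $M(T_t)$. □

An *extended strip decomposition* of $G$ [7, 12] consists of a simple graph $H$ and a partition of $V$ into possibly empty sets $\eta(x)$, $\eta(xy)$, $\eta(xyz)$, indexed by the nodes, edges and triangles of $H$. Each edge $xy$ has two *interfaces* $I_{xy},I_{yx}\subseteq\eta(xy)$, at $x$ and at $y$ respectively. Write
$$I_x:=\bigcup_{y:\,xy\in E(H)} I_{xy},\qquad D_{xy}:=I_{xy}\cap I_{yx}.$$
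The following conditions are required:

- For distinct edges $xy$ and $xz$, every node of $I_{xy}$ is adjacent to every node of $I_{xz}$.
- Every other edge of $G$ between different sets of the partition joins some $I_x$ to $\eta(x)$, or some $D_{xy}$ to a set $\eta(xyz)$.

We call the sets $\eta(x)$, $\eta(xyz)$ and $\eta(x)\cup\eta(xy)\cup\eta(y)$ the *cells*. We use the following part of [12, Theorem 1.7].

**Theorem 1.** [12] *For every $t$ there are a constant $c_t$ and a polynomial algorithm with the following property. Given an $n$-node graph $G$ without induced $S_{t,t,t}$ and weights $\omega:V\to\mathbb R_+$, it returns one of the following:*

- *a set $P$ with $|P|\le c_t\log n$ such that every component of $G-N[P]$ has weight at most $0.99\,\omega(V)$;*
- *an extended strip decomposition whose interfaces are nonempty and whose cells have weight at most $\omega(V)/2$.*

Throughout, $s\ge2$ is the number of rows plus columns of the input matrix. It is kept fixed when we pass to submatrices. *Polylogarithmic* means $O(\log^d s)$ and *quasi-polynomial* means $2^{O(\log^d s)}$, where $d$ depends only on the forbidden submatrix. Let
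$$\kappa:=\max\{\lceil c_t\log s\rceil,\ 12t+10\}.$$
A *separator for $\omega$* is a set $P$ of at most $\kappa$ columns such that every component of $G-N[P]$ has weight at most $0.99\,\omega(V)$. Its existence can be tested by enumeration in quasi-polynomial time.

## 3 Forbidden submatrices for which SCP is hard

If $A$ is $M(S_{2,2,2})$-free, then $G(A)$ has no induced $S_{2,2,2}$, so SPP is solvable in quasi-polynomial time [12]. For covering we have the following result.

**Theorem 2.** *SCP with unit costs is NP-hard on $M(S_{2,2,2})$-free matrices.*

*Proof.* We reduce from vertex cover in a graph $\Gamma$ of maximum degree three [10]. For each node of $\Gamma$ take five columns $a,b,d,p,q$ and the rows
$$\{a,p\},\qquad\{b,p\},\qquad\{a,b,q\},\qquad\{d,q\}.$$
Call $a,b,d$ the *ports* of the node. For each edge of $\Gamma$ add a row consisting of one port of each end, using every port at most once.

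Covering the four rows of a node takes at least two columns. The only cover of size two is $\{p,q\}$, which contains no port, while $\{a,b,d\}$ is a cover containing all ports. Hence the optimum equals $2|V(\Gamma)|$ plus the vertex cover number of $\Gamma$.

Only columns of type $a$ or $b$ lie in three rows. Suppose, by symmetry, that $a$ is the center of a submatrix $M(S_{2,2,2})$. All three rows through $a$ are then used. The leg starting with $\{a,p\}$ must continue with $p$, the row $\{b,p\}$ and the column $b$. But $b$ lies in $\{a,b,q\}$, the first row of another leg, a contradiction. □

Combining this with the subdivision argument of [1] gives all the hard cases of our classification.

**Theorem 3.** *Let $F$ have no dominating rows, and suppose that $F$ is not a submatrix of any $M(kT_t)$. Then SCP with unit costs is NP-hard on $F$-free matrices.*

*Proof.* Let $f$ be the number of rows plus columns of $F$. Given $\Gamma$ of maximum degree three, obtain $\Gamma'$ by inserting $2f$ nodes into each edge. This increases the vertex cover number by $f|E(\Gamma)|$. So we are done if all the matrices $M(\Gamma')$ are $F$-free.

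Otherwise, every component of the row-column incidence graph of $F$ is a path or a subdivided claw centered at a column. In a component of the second kind no leaf is a row, because such a row would be contained in another one. These components are therefore matrices $M(S_{i,j,l})$.

Path components and the matrices $M(S_{1,j,l})$ are submatrices of $M(T_t)$ for large $t$. Hence some component has $i,j,l\ge2$. Then $F$ contains $M(S_{2,2,2})$, and Theorem 2 applies. □

## 4 Hub decompositions and matchings

Assume that $A$ has no empty row. A *hub decomposition* of $A$ consists of a set of *hubs*, a family $\mathcal K_x$ of *hub rows* for each hub $x$, and a partition of $V$ into possibly empty *pieces*. Each piece $Y$ has a set $\partial Y$ of zero, two or three hubs, called its *ends*. We require:

- **(H1)** Every row that is not a hub row lies within a piece.
- **(H2)** For every cover $X$ and hub $x$ there is a piece $Y$ with $x\in\partial Y$ such that $X\cap Y$ meets all rows of $\mathcal K_x$.
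- **(H3)** A piece with three ends contains a non-hub row. Each of its columns lies in all rows of $\mathcal K_x\cup\mathcal K_y$ for two of its ends $x,y$.

The next reduction is the covering counterpart of the one used for stable sets in [6].

**Theorem 4.** *Given a hub decomposition, SCP on $A$ reduces to one weighted matching problem and, for each piece $Y$, at most eight instances of SCP on submatrices with column set $Y$.*

*Proof.* For $J\subseteq\partial Y$, let $g_Y(J)$ be the minimum cost of a subset of $Y$ that meets the non-hub rows within $Y$ and all rows of $\mathcal K_x$ for $x\in J$. By (H1) and (H2),
$$\tau(A)=\min\sum_Y g_Y(J_Y),\tag{1}$$
where the minimum is over all partitions of the hubs into sets $J_Y\subseteq\partial Y$.

We build a weighted graph on the hubs and some new nodes, omitting edges of infinite weight. A piece without ends contributes the constant $g_Y(\emptyset)$.

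If $\partial Y=\{x,y\}$, the piece contributes the constant $g_Y(\emptyset)$. Add a node $q$ and edges $xq$, $yq$, $xy$. Their weights are $g_Y(J)-g_Y(\emptyset)$ for $J=\{x\},\{y\},\{x,y\}$, respectively. A matching uses at most one of these edges.

If $|\partial Y|=3$, then (H3) gives
$$g_Y(J)=\min\{g_Y(J'):J\subseteq J'\subseteq\partial Y,\ |J'|\ge2\}.$$
The piece contributes the constant $g_Y(\partial Y)$. Add a node $q$. For each $x\in\partial Y$ add a node $q_x$, an edge $xq_x$ of weight zero, and an edge $q_xq$ of weight $g_Y(\partial Y\setminus\{x\})-g_Y(\partial Y)$.

In both cases, the cheapest matching of the added edges that covers exactly the hubs in $J$ costs $g_Y(J)$, constant included. Thus (1) is solved by a minimum weight matching covering all hubs [8]. □

The main result of this section is the following.

**Theorem 5.** *Let $A$ be $M(T_t)$-free, without empty or dominating rows. Let $\omega$ be weights with $\omega(V)>0$ for which there is no separator. Then a hub decomposition with all pieces of weight less than $0.03\,\omega(V)$ can be found in polynomial time.*

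We need two lemmas, which are proved in the Appendix. A *rung* of $xy$ is an induced path in $G[\eta(xy)]$ that meets $I_{xy}$ exactly in its first node and $I_{yx}$ exactly in its last node. A single node of $D_{xy}$ is a rung.

**Lemma 2.** *Under the hypotheses of Theorem 5, one can find in polynomial time an extended strip decomposition of $G$ such that:*

*(i) every cell has weight less than $0.01\,\omega(V)$;*

*(ii) every interface $I_{xy}$ is nonempty, and each of its nodes starts a rung of $xy$;*

*(iii) $H$ is 3-connected, and each $X\subseteq V(H)$ with $|X|\le6t+5$ can be assigned a component $\beta(X)$ of $H-X$ so that $X\subseteq X'$ implies $\beta(X')\subseteq\beta(X)$.*

Three nodes are *linked* in a graph if they start three disjoint paths with $2t$ edges each.

**Lemma 3.** *Let $H$ satisfy (iii). Then any three nodes are linked in $H$. Moreover, the set of neighbors of each node $x$ has a family of proper subsets, called lines, such that any two neighbors lie on exactly one line, and any three neighbors not on a common line are linked in $H-x$.*

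*Proof (of Theorem 5).* Take the decomposition of Lemma 2. Choosing a rung for each edge of a path $Q$ of $H$ gives an induced path of $G$, called a *trace* of $Q$. It has exactly two nodes in $I_x$ for each inner node $x$ of $Q$. A column of $\eta(x)$ can have neighbors on a trace only in $I_x$. A column of $\eta(xz)$ can have them only in $\eta(xz)\cup I_x\cup I_z$.

Let $\mathcal K_x$ consist of the rows contained in $I_x\cup\eta(x)$ that meet at least two interfaces at $x$. A *triangle row* of $xyz$ is a row contained in $D_{xy}\cup D_{yz}\cup D_{xz}$ that meets all three sets. Rows are cliques, and pairwise intersecting edges of $H$ form a star or a triangle. Hence every row is a hub row, is a triangle row, lies in some $\eta(x)\cup\eta(xy)$, or meets some $\eta(xyz)$.

In the first three claims $x$ is fixed, and lines are taken among its neighbors.

**Claim 1.** *Let $a\in I_{xy}$ and $b\in I_{xy'}$, with $y\ne y'$. Let $K,R$ be rows with $a,b\in K$, $a\in R$ and $b\notin R$. Then $K$ contains every $p\in R$ that lies in $\eta(x)$, or in some $I_{xz}$ with $z$ off the line $yy'$.*

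If $p\in\eta(x)$, choose any $z$ off that line. By Lemma 3, the path $y,x,y'$ extends by $2t$ edges at both ends while avoiding $z$. Take a trace with $v_0=a$ and $v_1=b$. The column $p$ has no other neighbor on it. Thus $v_{-1}\notin R$, and $p$ lies in no row containing $v_{-1}$. Lemma 1 with $K^+=K$ gives $p\in K$.

**Claim 2.** *Any two columns $a\in I_{xy}$ and $b\in I_{xy'}$, with $y\neq y'$, lie in a common row of $\mathcal K_x$.*

Take $z$ off the line $yy'$, a column $p\in I_{xz}$, and rows $K\supseteq\{a,b\}$ and $R\supseteq\{a,p\}$. By Claim 1, one of these rows contains $a$, $b$ and $p$. A row meeting three interfaces at $x$ belongs to $\mathcal K_x$.

**Claim 3.** *There is a neighbor $\sigma(x)$ of $x$ such that every row of $\mathcal K_x$ contains $I_x\setminus I_{x\sigma(x)}$. Every other row meeting $\eta(x)$ lies in $\eta(x)\cup I_{x\sigma(x)}$.*

Let $R\in\mathcal K_x$ contain $a\in I_{xy}$ and $a'\in I_{xy'}$, with $y\ne y'$. Let $z$ be off the line $yy'$, and suppose that $b\in I_{xz}\setminus R$. By Claim 2, some $K\in\mathcal K_x$ contains $a$ and $b$.

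By Claim 1 for $a,b$, the set $R\setminus K$ lies in the interfaces of the line $yz$. In particular $a'\in K$. By Claim 1 for $a',b$, the set $R\setminus K$ also lies in the interfaces of the line $y'z$. Hence $R\setminus K\subseteq I_{xz}$.

Since $K$ is not dominating, there is a column $\bar b\in R\setminus K$. Exchanging $R$ and $K$ and applying Claim 1 to $a,\bar b$ and to $a',\bar b$ gives $K\setminus R\subseteq I_{xz}$.

In particular, $R$ meets $I_{xz}$ for every $z$ off the line $yy'$. Repeating the argument with such a $z$ in place of $y'$ shows that $R$ meets all interfaces at $x$. Since every neighbor $z$ is off some line, we obtain:

> (∗) For every $R\in\mathcal K_x$, every neighbor $z$ and every $b\in I_{xz}$, some row of $\mathcal K_x$ contains $b$ and agrees with $R$ outside $I_{xz}$.

Suppose that $b\in I_{xz}$ and $b'\in I_{xz'}$, with $z\neq z'$, are each missed by some row of $\mathcal K_x$. Choose $a\in I_{xy}$ with $y$ off the line $zz'$. Applying (∗) twice to a row missing $b'$ gives a row containing $a,b$ but not $b'$. Likewise, there is a row containing $a,b'$ but not $b$. This contradicts Claim 1, so $\sigma(x)$ exists.

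Finally, let $R\notin\mathcal K_x$ meet both $\eta(x)$ and $I_{xy}$, with $y\ne\sigma(x)$. Then $R\subseteq\eta(x)\cup I_{xy}$. Any $K\in\mathcal K_x$ contains $I_{xy}$, and it contains $R\cap\eta(x)$ by Claim 1. So $K$ is dominating, a contradiction.

**Claim 4.** *Let $xyz$ be a triangle of $H$.*

*(a) Every row meeting $\eta(xyz)$ is contained in it.*

*(b) If $L$ is a triangle row of $xyz$ and $a\in L\cap D_{xy}$, then $a$ lies in all rows of $\mathcal K_x\cup\mathcal K_y$.*

*(c) Every other row containing such a column $a$ is a triangle row of $xyz$.*

Let $Q_x,Q_y,Q_z$ be disjoint paths with $2t$ edges starting at $x,y,z$.

(a) Otherwise some $p\in\eta(xyz)$ is adjacent to, say, $a\in D_{xy}$. Take a trace of $Q_x,xy,Q_y$ through $a$. The only neighbor of $p$ on it is $a$, so $G$ has an induced $T_t$.

(b) By symmetry, consider $K\in\mathcal K_x$. By Claim 3 we may assume $\sigma(x)=y$. Take a trace of $Q_z,zx,Q_x$ with $v_0\in L\cap D_{xz}$ and $v_1\in I_x$. This path of $H$ avoids $y$. Hence $v_0,v_1\in K$, and these are the only neighbors of $a$ on the trace. Also $v_{-1},v_1\notin L$. Lemma 1 with $K^+=K$, $R=L$ and $p=a$ gives $a\in K$.

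(c) Let $R$ be a counterexample. Either $R\subseteq\eta(x)\cup\eta(xy)\cup\eta(y)$, or $R$ is a triangle row of some $xyu$ with $u\ne z$.

In the second case we first arrange that $Q_y$ and $Q_z$ avoid $u$, keeping at least $t$ edges in each. If $u$ is in the first half of $Q_z$, exchange $(L,z)$ with $(R,u)$ and use the part of $Q_z$ starting at $u$. Otherwise, shorten $Q_z$ to its first half, and exchange $x$ with $y$ if $u\in Q_y$.

In both cases take a trace of $Q_y,yx,xz,Q_z$ with $v_0=a$ and $v_1\in L\cap D_{xz}$. Put $K^+=L$, and choose $K^-\in\mathcal K_y$ containing $v_{-1}$ and $a$.

In the first case, Lemma 1 applies to every $p\in R$, so $R\subseteq K^-\cup L$. By (b), $R\cap L\subseteq L\cap D_{xy}\subseteq K^-$. Hence $K^-$ is dominating, a contradiction.

In the second case, take $p\in R\cap D_{xu}$. Its only neighbors on the trace are $v_0$ and $v_1$, so $v_{-1}\notin R$ and $p\notin K^-$. Also $v_1\notin R$ and $p\notin L$. This contradicts Lemma 1.

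We can now define the decomposition. The hubs are the nodes of $H$, and the pieces are:

- each set $\eta(xyz)$, without ends;
- for each triangle $xyz$ having triangle rows, the union of these rows, with ends $x,y,z$;
- for each edge $xy$, a piece $Y_{xy}$ with ends $x,y$. It consists of the columns of $\eta(xy)$ lying in no triangle row, together with $\eta(x)$ if $\sigma(x)=y$, and with $\eta(y)$ if $\sigma(y)=x$.

By Claims 3 and 4, the pieces partition $V$ and satisfy (H1) and (H3). Each is contained in the union of at most three cells, which gives the weight bound.

To check (H2), let $X$ be a cover. If $X$ contains a column of $I_x\setminus Y_{x\sigma(x)}$, that column lies in all rows of $\mathcal K_x$ by Claims 3 and 4(b), and its piece has $x$ as an end. Otherwise $X\cap(I_x\cup\eta(x))\subseteq Y_{x\sigma(x)}$, and this piece satisfies (H2). □

## 5 Branching on columns

To *branch* on a column $v$ is to consider the cases $x_v=0$ and $x_v=1$. The *0-step* deletes $v$. The *1-step* pays $c_v$ and deletes $v$ together with all rows containing it. Initially and after each step, we delete dominating rows one at a time, then delete zero columns, and discard the instance if it has an empty row. All resulting matrices are submatrices, and the conflict graph only loses nodes and edges.

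A branching tree is *narrow* if each path from its root has polylogarithmically many 1-steps. Since its depth is at most $s$, a narrow tree has quasi-polynomial size. Attaching narrow trees at the leaves, for polylogarithmically many rounds, gives a narrow tree. This way of counting, and the logarithmic potentials used below, come from the stable set algorithms of [11, 15].

A *pattern* consists of a set of rows and at most $h$ *marked* columns, at least one of which lies in one of these rows. A column *hits* a pattern if it lies in one of its rows. Two patterns are *apart* if no marked column of either hits the other.

**Lemma 4.** *If a nonempty family contains no $k$ pairwise apart patterns, then some marked column hits at least a fraction $1/(hk^2)$ of the family.*

*Proof.* Draw $k$ patterns independently and uniformly. Some two of them are not apart. Hence, for some ordered pair of draws, a marked column of the first hits the second with probability at least $1/k^2$. Fix a best outcome of the first draw and take its best marked column. □

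Suppose that the family has polynomial size and that $hk^2$ is polylogarithmic. Repeated use of Lemma 4 has two consequences. First, we can find polylogarithmically many columns that together hit all patterns. Second, branching on the column given by the lemma for the surviving patterns yields a narrow tree at whose leaves no pattern survives. Here a pattern *survives* if all its rows and marked columns are present.

The next lemma makes all neighborhoods light.

**Lemma 5.** *Let $A$ be $M(T_t)$-free, let $\mu$ be a probability distribution on $V$, and let $\varepsilon\in(0,1)$ with $1/\varepsilon$ polylogarithmic. One can construct a narrow tree such that, at every leaf, $\mu(N[v])\le\varepsilon$ for every remaining column $v$.*

*Proof.* Call $v$ *heavy* if $\mu(N[v])>\varepsilon$ in the current conflict graph. The set of heavy columns only shrinks. We work in $O(\log s)$ phases. A phase starts with the current set $U$ of heavy columns and ends when at most half of them are still present and heavy.

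Let $m(u,z)$ be the number of current rows containing both $u$ and $z$, taken as zero if either column has been deleted. Draw $u$ uniformly from $U$ and, independently, $z$ from $\mu$. Define
$$\Phi:=\mathbb E\,\ln(1+m(u,z))\le\ln(1+s).$$
No step increases $\Phi$. During the phase, $m(u,z)>0$ with probability at least $\varepsilon/2$.

Let $h=2t+2$. Map the $h$ nodes of $T_t$ independently to columns, using the uniform distribution on $U$ for one color class and $\mu$ for the other. By two applications of Jensen's inequality, with probability at least $\rho:=(\varepsilon/2)^{h^2}$ we have $m>0$ for all pairs of images from opposite classes. For each edge of $T_t$ whose images have $m>0$, choose uniformly a row containing both images.

Whenever all edges receive rows, some chosen row contains the image of a node outside its edge, because the matrix is $M(T_t)$-free. For some fixed edge and node, this event has probability at least $\rho/h^2$. The image of that node is independent of the choices made for the edge. Hence there is a column $v$ with
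$$\mathbb E\,\frac{m_v(u,z)}{m(u,z)}\ge\frac{\rho}{h^2},$$
where $m_v(u,z)$ counts the rows containing $u$, $z$ and $v$, and $0/0:=0$.

Branch on $v$. For integers $0\le b'\le b$ with $b\ge1$ we have
$$\ln(1+b)-\ln(1+b')\ge\frac{b-b'}{2b}.\tag{2}$$
So the 1-step decreases $\Phi$ by at least $\rho/(2h^2)$. Each phase therefore has polylogarithmically many 1-steps along any path. □

In packing, setting $x_p=1$ removes all columns of $N[p]$. In covering it removes only $p$ and its rows, and the other rows may still connect the matrix through $N[p]$. The next lemma deals with this difficulty.

**Lemma 6.** *Let $A$ be $M(T_t)$-free and without dominating rows, and let $P\subseteq V$ with $|P|\le\kappa$. One can find in polynomial time a set $W$ of polylogarithmically many columns with the following property. Let $a,b$ be columns at distance more than $t+1$ from $P$ in $G$, joined by a sequence of consecutively intersecting rows that avoid $W$. Then $a$ and $b$ lie in the same component of $G-N[P]$.*

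*Proof.* A *crossing* is a sequence of rows $R',R,L_1,\dots,L_{t+1}$, all avoiding $P$, such that:

- two of these rows intersect exactly when they are consecutive;
- there is a column $v_0\in R\cap L_1\cap N[P]$;
- there are columns $v_i\in(L_i\cap L_{i+1})\setminus N[P]$ for $1\le i\le t$.

For each crossing fix such columns, a column $p\in P$, and a row $K\supseteq\{p,v_0\}$. As $K$ is not dominating, we can also fix
$$u\in R\cap R',\qquad q\in R\setminus K,\qquad q'\in R'\setminus K.$$
Regard the crossing as a pattern with marked columns $v_0,\dots,v_t,u,q,q'$. The row $K$ is not part of the pattern. Since $K\subseteq N[P]$, it contains no column $v_i$ with $i\ge1$ of any crossing.

We claim that no $2\kappa+1$ crossings are pairwise apart. Otherwise three of them have the same $p$. If none of their rows $K$ contains the column $v_0$ of another, we obtain $M(S_{t,t,t})$ centered at $p$, which is impossible.

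So the row $K$ of one crossing contains the column $v_0^*$ of a second one, whose objects we mark with a star. The columns $v_0^*,\dots,v_{t-1}^*$ and the rows $K,L_1^*,\dots,L_{t-1}^*$ provide one leg in both of the following cases.

*Case 1: some $y\in\{u,q,q'\}$ lies in $R\setminus(K\cup L_1)$.* Take $v_0$ as center. The second leg has columns $v_1,\dots,v_t$ and rows $L_1,\dots,L_t$. The short leg has column $y$ and row $R$.

*Case 2: there is no such $y$.* Then $q\in L_1$. Since $R'$ is disjoint from $L_1$, we also have $u\in K$ and $q'\notin R$. Take $u$ as center. The second leg has columns $q,v_1,\dots,v_{t-1}$ and rows $R,L_1,\dots,L_{t-1}$. The short leg has column $q'$ and row $R'$.

In both cases there are no further incidences, because nonconsecutive rows of a crossing are disjoint and the two crossings are apart. We obtain $M(T_t)$, which proves the claim.

By Lemma 4 we find a polylogarithmic set $W\supseteq P$ hitting all crossings. Given $a$ and $b$, take a shortest sequence $R_1\ni a,\dots,R_l\ni b$ as in the statement. Its nonconsecutive rows are disjoint. If every $R_j\cap R_{j+1}$ has a column outside $N[P]$, we are done.

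Otherwise let $j$ be the first index for which this fails. The distance assumptions give $j\ge t+1$ and $l-j\ge t+1\ge2$. Then $R_{j+2},R_{j+1},R_j,\dots,R_{j-t}$ is a crossing avoiding $W$, a contradiction. □

## 6 A quasi-polynomial algorithm for SCP

Let $\gamma:=1/(1000\kappa)$.

**Theorem 6.** *Let $A$ be an $M(T_t)$-free matrix with $n\ge1$ columns. Then SCP on $A$ reduces, in quasi-polynomial time, to SCP on quasi-polynomially many submatrices with at most $(1-\gamma/2)n$ columns each.*

*Proof.* Put $r:=t+1$. A *ball* is the set of columns within distance $r$ of a column in the current conflict graph. It is *large* if it has at least $\gamma n$ columns, where $n$ keeps its initial value. Let $b(u,v)$ be the number of paths with at most $2r$ edges from $u$ to $v$, including the trivial path when $u=v$. The potential
$$\Psi:=\sum_{u,v}\ln(1+b(u,v))=O(n^2\log s)$$
never increases under branching. We proceed in rounds, stopping at any matrix without columns.

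*Case 1: there is a large ball $Z$.* Draw $u,v\in Z$ independently and uniformly, and then draw uniformly one of the $b(u,v)\ge1$ paths. Let $\mu$ be the distribution of a uniformly chosen node of this path. Apply Lemma 5 with $\varepsilon=\gamma/(2r+1)$, and consider a leaf with conflict graph $G'$.

If the random path is a path of $G'$ with probability at most $0.999$, then by (2) the potential has decreased by at least $|Z|^2/2000\ge\gamma^2n^2/2000$. We start a new round at this leaf. This can happen only polylogarithmically many times along a branch.

Otherwise, let $P$ be any set of at most $\kappa$ remaining columns. The random path meets $N_{G'}[P]$ with probability at most $(2r+1)\kappa\varepsilon=0.001$. So $u$ and $v$ lie in the same component of $G'-N_{G'}[P]$ with probability greater than $0.998$. Some component therefore contains more than $0.998|Z|$ columns of $Z$.

Thus there is no separator for the indicator weights of the remaining part of $Z$. Apply Theorems 5 and 4. Every piece misses more than $0.96|Z|$ columns, so it has at most $(1-\gamma/2)n$ columns.

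*Case 2: there is no large ball.* If there is no separator for unit weights, Theorems 5 and 4 again give the reduction. Otherwise, let $P$ be such a separator. Denote the current matrix by $A_0$ and its conflict graph by $G_0$, and take $W$ from Lemma 6.

For $w\in W$, a *$w$-tail* consists of $t$ rows and $t$ columns which, together with the column $w$, form in $A_0$ the matrix of a path with $t$ edges starting at $w$. We regard it as a pattern whose marked columns are the $t$ columns other than $w$. In particular, a tail may survive the deletion of $w$.

Three pairwise apart $w$-tails would give $M(S_{t,t,t})$ in $A_0$. Applying Lemma 4 for each $w\in W$ in turn, we obtain a narrow tree at whose leaves no tail survives.

At a leaf, SCP splits over the components of the conflict graph. Let $C$ be one of them. We show that $|C|\le0.991n$, which is at most $(1-\gamma/2)n$.

Suppose first that some row of $C$, viewed as a row of $A_0$, contains a column $w\in W$. The submatrix of $A_0$ with the rows of $C$ and the columns $C\cup\{w\}$ has a connected conflict graph. A shortest path with $t$ edges starting at $w$ in that graph would give a surviving $w$-tail. Hence $C$ lies in a ball of $G_0$, and $|C|<\gamma n$.

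Otherwise, all rows of $C$ avoid $W$ in $A_0$. By Lemma 6, the columns of $C$ outside the balls centered in $P$ lie in a single component of $G_0-N_{G_0}[P]$. Thus
$$|C|\le0.99n+\kappa\gamma n=0.991n.$$

The whole branching tree is narrow, and the work at each of its nodes is quasi-polynomial. □

We can now state the classification.

**Theorem 7.** *Let $F$ be a fixed $0,1$ matrix.*

*(a) If $F$ is a submatrix of $M(kS_{1,t,t})$ for some $k,t$, then weighted SCP on $F$-free matrices can be solved exactly in deterministic quasi-polynomial time.*

*(b) If $F$ is not such a submatrix and has no dominating rows, then SCP on $F$-free matrices is NP-hard, even with unit costs.*

*Proof.* Part (b) is Theorem 3. For (a), the input is $M(kT_t)$-free. Regard its submatrices $M(T_t)$ as patterns with all columns marked. No $k$ of them are pairwise apart. By Lemma 4, a narrow tree reduces the problem to $M(T_t)$-free matrices.

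Apply Theorem 6 recursively to these matrices. The recursion has polylogarithmic depth $O(\gamma^{-1}\log s)$, and each call makes quasi-polynomially many further calls. The total time is quasi-polynomial in $s$, times a polynomial in the encoding length of $c$. □

The equivalence of optimization and separation [13] gives a polyhedral consequence.

**Corollary 1.** *For $F$ as in Theorem 7(a), the separation problem for $Q^*(A)$ on $F$-free matrices can be solved in quasi-polynomial time.*

In [4], separation routines lead to compact extended formulations. This cannot happen here when $F$ has a column with three 1's. The class then contains all edge covering matrices. Their polyhedra have the perfect matching polytopes as faces, and these require extended formulations of size exponential in the number of nodes [17].

Two questions remain open. We do not know whether the running time in Theorem 7(a) can be made polynomial. Also, if $F$ is allowed to have dominating rows, our arguments leave one family undecided. For these matrices, every component of the incidence graph is a path or a column-centered subdivided claw whose shortest leg has at most three edges, and in some component the shortest leg has exactly three.

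## 7 Appendix: Proofs of Lemmas 2 and 3

The first proof adapts the cleaning of extended strip decompositions in [12]. The second uses the submodularity argument behind the matroid of a tangle [16].

*Proof (of Lemma 2).* Normalize $\omega(V)=1$. Since there is no separator, Theorem 1 gives a decomposition with nonempty interfaces and cells of weight at most $1/2$.

In any such decomposition, all cells have weight less than $0.01$. To see this, note that if $x$ has degree at least two, then $I_x$ lies in the closed neighborhood of two columns taken from different interfaces at $x$. Consider the cell of an edge, a triangle or an isolated node; every other cell is contained in one of these. Delete the closed neighborhoods just described for those of its nodes that have degree at least two. No remaining edge of $G$ leaves the cell. There is a remaining component of weight greater than $0.99$, and it must be disjoint from the cell.

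Suppose now that $H$ has minimum degree at least two, and let $|X|\le6t+5\le\kappa/2$. For a component $U$ of $H-X$, let $\eta[U]$ be the union of the sets indexed by the nodes, edges and triangles meeting $U$. These unions are pairwise disjoint.

Each component of $G-\bigcup_{x\in X}I_x$ lies in some $\eta[U]$ or in a single set of the partition. One of these components has weight greater than $0.99$. So exactly one $U$ satisfies $\omega(\eta[U])>0.99$, and we call it $\beta(X)$. Uniqueness gives $\beta(X')\subseteq\beta(X)$ for $X\subseteq X'$.

We repeatedly apply the first applicable operation in the following list.

1. If $x$ has a single neighbor $y$, move $\eta(x)\cup\eta(xy)$ into $\eta(y)$ and delete $x$. If $x$ is isolated, move $\eta(x)$ into the set of any other node and delete $x$.

2. If $a\in I_{xy}$ starts no rung, let $C$ be the component containing $a$ of $G[(\eta(xy)\setminus I_{xy})\cup\{a\}]$. It avoids $I_{yx}$, so all its outside neighbors lie in $I_x\cup\eta(x)$. Move $C$ into $\eta(x)$.

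3. If $H-\{x,y\}$ has a component $U\neq\beta(\{x,y\})$, add the edge $xy$ if it is absent, giving it and any new triangles empty sets. Move $\eta[U]$ into $\eta(xy)$. For $u\in U$, add the interfaces $I_{xu}$ to $I_{xy}$ and the interfaces $I_{yu}$ to $I_{yx}$. Then delete $U$.

An operation leaves at most one edge with an empty interface, say $I_{xy}=\emptyset$. In that case we immediately move $\eta(xy)$ into $\eta(y)$, move each $\eta(xyz)$ into $\eta(z)$, and delete the edge $xy$.

The result is again an extended strip decomposition with nonempty interfaces. Each set of its partition has weight less than $0.03$. Its cells therefore have weight less than $1/2$, and hence less than $0.01$.

Operations 1 and 3 decrease $|V(H)|$. Operation 2 preserves $|V(H)|$ and decreases the number of columns in edge sets. So the process ends in polynomial time, with (i) and (ii) satisfied.

At the end, deleting two nodes never disconnects $H$. Also $|V(H)|>6t+5$, because all the sets $\beta(X)$ are nonempty. This proves (iii). □

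*Proof (of Lemma 3).* For $|U|\le6t+1$ and $j\in\{1,2\}$, call a set $Y\subseteq V(H)\setminus U$ *$(U,j)$-separable* if $Y\cap\beta(U\cup X)=\emptyset$ for some $X$ with $|X|\le j$. Every pair is $(U,2)$-separable.

**Claim.** *Suppose that $\{y,y'\}$ is not $(U,1)$-separable. If $Y_1,Y_2\supseteq\{y,y'\}$ are $(U,2)$-separable, then so is $Y_1\cup Y_2$.*

Let $X_i$ be a witness for $Y_i$, and put $C_i:=\beta(U\cup X_i)$. Write $\Gamma(C)$ for the set of neighbors of $C$ outside $C\cup U$. Let $C$ be either $C_1\cup C_2$ or $C_1\cap C_2$. Then $\Gamma(C)\subseteq X_1\cup X_2$, so $\beta(U\cup\Gamma(C))$ contains $\beta(U\cup X_1\cup X_2)$, which lies in $C$. By connectedness,
$$\beta(U\cup\Gamma(C))\subseteq C.$$
Since $C_1\cup C_2$ avoids $y$ and $y'$, we get $|\Gamma(C_1\cup C_2)|\ge2$. The function $|\Gamma(\cdot)|$ is submodular, so $|\Gamma(C_1\cap C_2)|\le2$. This set is a witness for $Y_1\cup Y_2$, and the claim follows.

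Now let $|U|\le6t$, and suppose that $\{v,y,y'\}$ is not $(U,2)$-separable. Put $U':=U\cup\{v\}$. Then $\{y,y'\}$ is not $(U',1)$-separable. We show that $v$ has a neighbor $v'\notin U\cup\{y,y'\}$ such that $\{v',y,y'\}$ is not $(U',2)$-separable.

Otherwise, by the claim, there is a set $X$ with $|X|\le2$ such that $\beta(U'\cup X)$ avoids $y$, $y'$ and all neighbors of $v$. It is then a component of $H-(U\cup X)$, so it equals $\beta(U\cup X)$. It avoids $v$, $y$ and $y'$, a contradiction.

Applying this extension $2t$ times to each of three paths shows that, for $|U|\le1$, every triple that is not $(U,2)$-separable is linked in $H-U$.

Since $H$ is 3-connected, $\beta(X)=V(H)\setminus X$ whenever $|X|\le2$. So no triple is $(\emptyset,2)$-separable, which proves the first assertion.

For the same reason, no pair is $(\{x\},1)$-separable. Define the lines as the maximal $(\{x\},2)$-separable sets of neighbors of $x$. By the claim, any two neighbors lie on exactly one line. Three neighbors not on a common line are not $(\{x\},2)$-separable, and so are linked in $H-x$. Finally, if a line contained all neighbors of $x$, then at most two nodes would separate $x$ from a nonempty part of $H$, contrary to 3-connectivity. □
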